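# P2P Streaming Capacity with Helpers and Logarithmically Relaxed Degree Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sengupta et al. reduce the computation of peer-to-peer (P2P) streaming capacity to a smallest price tree problem. Two of their sixteen formulations are left open: those with a general overlay, helper nodes and per-tree degree bounds. We give deterministic algorithms for both. With at most $q$ receivers per session, the algorithms respect every uplink capacity and exceed the degree bounds by a factor $O(\log q)$. On overlays with a symmetric neighbor relation, they come within a factor $O(\log^3 q)$ of capacity in polynomial time. On arbitrary directed overlays, they come within a factor $O(\log^2 q/\log\log q)$ in quasi-polynomial time.**

**The degree factor is optimal up to a constant unless NP has quasi-polynomial-time algorithms. The previous guarantee for general $N$-node graphs was a degree factor $O(\log^2 N)$ with a rate factor $O(\log N\log q)$, in randomized quasi-polynomial time. Our algorithms grow trees only through unused nodes, so the degree losses of their different stages add instead of multiplying.**

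## I. Introduction

Suppose that a source streams to $q$ receivers over an overlay with $N$ nodes. The stream is divided among multicast trees, which may pass through helper nodes. Each node has an uplink capacity shared by all trees, and a bound on its number of children in any one tree. How close to the largest possible rate can an efficient algorithm get?

Sengupta, Liu, Chen, Chiang, Li and Chou [13] classify questions of this kind into sixteen formulations. Their main theorems turn an algorithm for the *smallest price tree* (SPT) problem into an algorithm for capacity. They give no SPT algorithm for the setting above, which is their formulation 8 for one session and formulation 16 for several.

Some relaxation of the degree bounds is unavoidable. It is NP-hard to find even one tree that exceeds them by a factor of at most $0.99\ln q$. In this paper we show that a factor $O(\log q)$ is enough to come within a polylogarithmic factor of capacity. None of our approximation factors depends on the number of helpers or sessions.

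A degree-bounded tree is usually built as the union of many partial trees, and a node then pays for every partial tree that contains it. We instead search for each new branch outside the current tree. Wherever the current tree meets an optimal tree, it cuts the optimal tree into branches that can be attached at those very nodes. A node therefore incurs the degree loss of the search only once, when it joins.

The closest earlier work is that of Guo et al. [11] on degree-bounded directed Steiner trees. They obtain cost factor $O(\log N\log q)$ and degree factor $O(\log^2N)$ in randomized time $N^{O(\log N)}$. They point out the gap to the logarithmic lower bound on the degree factor, and close it for group Steiner instances whose input graph is a tree. We close it for all directed graphs. Polynomial-time polylogarithmic guarantees have also been given for bounded treewidth [6], [12]. Without degree bounds, recent polynomial-time algorithms approximate group Steiner tree within $O(\log N\log q)$ [14] and $O(\log^2q)$ [2]. Our polynomial-time rate factor is one logarithm larger than the latter.

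We borrow several ideas. Recursive greedy search comes from [3], [5], and its use on trees with prescribed nodes from [9]. The slot argument is the greedy analysis for group budgets [4]. Extra branching near the root was used to save degree on tree inputs in [11]. Centering a cluster at a largest ball follows Bartal [1]. The outer loop is that of [8], [13].

Section II gives the model. Sections III and IV state the results for one and for several sessions. Section V develops the SPT algorithms, Section VI gives lower bounds, and Section VII concludes. The proofs are in the appendices.

## II. P2P Streaming Model and Capacity Definition

The overlay is a directed graph $G=(V,E)$ with $N=|V|$. It is *symmetric* if $(u,v)\in E$ implies $(v,u)\in E$. This is the assumption under which helpers are treated in [13, Sec. V-C].

Node $v$ has a rational uplink capacity $C(v)>0$ and an integer degree bound $M(v)\ge0$. A node that cannot upload is given $M(v)=0$. Session $k\in\{1,\dots,K\}$ has a source $s^k$, a nonempty receiver set $R^k$ and a helper set $H^k$. We put $q=\max\{4,|R^1|,\dots,|R^K|\}$.

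A tree $t$ of session $k$ is directed away from $s^k$, contains $R^k$, and may also contain nodes of $H^k$. Let $m_{v,t}$ be the number of children of $v$ in $t$. The tree is *$\Delta$-allowed* if $m_{v,t}\le\Delta M(v)$ for all $v$. Let $\mathcal T^k$ be the set of 1-allowed trees.

A *multi-tree* assigns rates $y_t\ge0$ to trees. It is *feasible* if $\sum_t m_{v,t}y_t\le C(v)$ for all $v$. Capacity is always defined with 1-allowed trees, while our algorithms output $\Delta$-allowed trees. Table I summarizes the results.

| Overlay | Rate factor | Degree factor $\Delta$ | Time | Location |
|---|---|---|---|---|
| Directed | $O(\log N\log q)$ | $O(\log^2N)$ | $N^{O(\log N)}$, randomized | [11] with [13] |
| Symmetric | $O(\log^3q)$ | $O(\log q)$ | polynomial | Sec. V-D |
| Directed | $O(\log^2q)$ | $O(\log q)$ | $N^{O(\log q)}$ | Sec. V-C |
| Directed | $O(\log^2q/\log\log q)$ | $O(\log q)$ | $N^{O(\log^{1+\eta}q)}$ | Sec. V-C |

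Table I. Guarantees for formulations 8 and 16. Here $\eta>0$ is any constant. Running times omit a factor polynomial in the input length.

## III. Single Session

### A. Problem Formulation

We drop the session index. The capacity is
$$r^*=\max\Big\{\sum_{t\in\mathcal T}y_t\ :\ \sum_{t\in\mathcal T}m_{v,t}y_t\le C(v)\ \ \forall v,\quad y\ge0\Big\}.$$
Given node prices $p(v)>0$, the price of a tree is $Q(t,p)=\sum_v m_{v,t}p(v)$. An *$(\alpha,\Delta)$-SPT routine* returns, whenever $\mathcal T\neq\emptyset$, a $\Delta$-allowed tree of price at most $\alpha\min_{t\in\mathcal T}Q(t,p)$.

### B. Algorithm and Performance

The outer loop is shown in Figure 1. If the SPT routine fails, the capacity is zero and we output the empty multi-tree.

> 1. Set $p(v)=1/C(v)$ and $f(v)=0$ for all $v$.
> 2. While $\max_vf(v)<2\log_2N$:
>    - Obtain $t$ from the SPT routine and put $\ell(v)=m_{v,t}$.
>    - Put $y=\min_{v:\ell(v)>0}C(v)/\ell(v)$ and add $y$ to the rate of $t$.
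>    - For each $v$, add $y\ell(v)/C(v)$ to $f(v)$ and multiply $p(v)$ by $1+y\ell(v)/C(v)$.
> 3. Divide all rates by $\max_vf(v)$.

Fig. 1. The outer loop.

With the routines of Section V it has the following guarantee.

**Theorem 1.** *For one session with helpers and arbitrary degree bounds, a deterministic algorithm computes a feasible multi-tree of $O(\log q)$-allowed trees with rate at least $r^*/\alpha$, in each of the following cases:*

*(a) The overlay is symmetric, $\alpha=O(\log^3q)$, and the time is polynomial.*

*(b) The overlay is arbitrary, $\alpha=O(\log^2q)$, and the time is $N^{O(\log q)}$ times a polynomial.*

*(c) The overlay is arbitrary, $\eta>0$ is fixed, $\alpha=O(\log^2q/\log\log q)$, and the time is $N^{O(\log^{1+\eta}q)}$ times a polynomial.*

## IV. Multiple Sessions

### A. Problem Formulation

Given demands $r^1,\dots,r^K>0$, let $\lambda^*$ be the largest $\lambda$ for which a feasible multi-tree of 1-allowed trees gives every session $k$ the rate $\lambda r^k$.

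### B. Algorithm and Performance

Each iteration of Figure 1 now obtains one tree $t^k$ for each session. It puts $\ell(v)=\sum_kr^km_{v,t^k}$ and adds $yr^k$ to the rate of $t^k$. The other steps are unchanged.

**Theorem 2.** *In each case of Theorem 1, and within the same time bound, a deterministic algorithm computes a feasible multi-tree of $O(\log q)$-allowed trees that gives every session $k$ a rate of at least $\lambda^*r^k/\alpha$.*

Both theorems are proved in Appendix A.

## V. Computing Smallest Price Tree

### A. Relays, Terminals and Pieces

We work with a more general problem. An *instance* is a directed graph $W$ with $n$ nodes and rational arc costs $c\ge0$. Its nodes are *relays*, each with an integer bound $b(v)\ge1$, and at most $q$ *terminals*, which have no outgoing arcs. One relay $s$ is the source. The instance is *symmetric* if the arcs between relays come in opposite pairs of equal cost.

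Trees are directed away from their roots and may consist of a single node. We write $c(T)$ for the cost of $T$, $g(T)$ for its number of terminals, and $W-T$ for $W$ with the nodes of $T$ deleted. A tree is *$d$-legal* if each relay $v$ has at most $d\,b(v)$ children, and *legal* if it is 1-legal. It is *complete* if it is rooted at $s$ and contains all terminals. Let OPT be the least cost of a legal complete tree.

**Lemma 3.** *A session with prices $p$ can be converted in polynomial time into an instance with $n\le2N$, which is symmetric if the overlay is. If $\mathcal T\ne\emptyset$, then $\mathrm{OPT}\le2\min_{t\in\mathcal T}Q(t,p)$. Every $d$-legal complete tree $T$ can be converted into a $2d$-allowed tree of price at most $c(T)$.*

A *branch* is a tree whose root has exactly one child. A *$T$-branch* is a branch whose root is its only node in $T$.

To *cut* a tree $F$ at a node set $U$, delete the arcs of $F$ that enter nodes of $U$. Each remaining arc out of a node of $U$, together with everything still reachable below it, forms a branch. These branches are the *pieces* of $F$. If the root of $F$ is outside $U$, the part still reachable from the root is one more piece, called the *top piece*.

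Pieces are arc-disjoint, and every terminal of $F$ outside $U$ lies in exactly one of them. If $U$ is enlarged, each new piece lies inside an old one.

### B. From a Search to a Complete Tree

Let $a,d\ge1$ be integers and let $\mu\ge1$. An *$(a,\mu,d)$-search* takes an induced subgraph of $W$ and a node $w$ in it. It returns a $d$-legal tree $T$ rooted at $w$ such that
$$a\,g(T)-c(T)\ \ge\ g(F)-\mu\,c(F)\tag{1}$$
for every legal tree $F$ rooted at $w$ in that subgraph. It must work for every positive rational scaling of the costs.

We will meet several inequalities of this form. We always call the left side the *score* of $T$ and the right side the *value* of $F$. In each of them, cost is weighted no more heavily in the score than in the value.

Given a tree $T$ and a relay $v\in T$, we compute the *offer* at $v$ as follows. For each arc $(v,w)$ with $w\notin T$, search from $w$ in $W-T$ and prepend the arc. The offer is the resulting branch of highest score, if there is one.

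Call a legal $T$-branch *eligible* if the guarantee of the search applies to its part below the first arc. Prepending an arc lowers the score by no more than it lowers the value. Hence the score of the offer at $v$ is at least the value of every eligible $T$-branch rooted at $v$.

> Give every relay $v$ exactly $\beta b(v)$ slots. While some relay of the current tree has a free slot and an offer of positive score, add that offer to the tree and use one of the relay's slots.

Fig. 2. The procedure $\mathrm{Extend}(T,\beta)$, for an integer $\beta\ge1$. Offers are recomputed after each addition.

The procedure makes at most $n$ additions. Nodes that join during the procedure may use their slots as well.

**Lemma 4.** *Let $T'$ be the result of $\mathrm{Extend}(T,\beta)$. Take any arc-disjoint eligible $T'$-branches contained in one legal tree. The total score of the added offers is at least $\beta$ times the total value of these branches.*

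We use Extend twice. First, $\mathrm{Extend}(\{w\},a)$ is itself a search, in which the coefficient of $g(T)$ drops from $a$ to 2. Second, with this stronger search, $\mathrm{Extend}(T,1)$ reaches a constant fraction of the missing terminals. The two steps give the following reduction.

**Theorem 5.** *If a legal complete tree exists, then polynomial time and polynomially many calls to an $(a,\mu,d)$-search suffice to find a complete tree that is $(d+a+1+6\ln q)$-legal and has cost at most $12a\mu(1+\ln q)\,\mathrm{OPT}$.*

### C. Directed Overlay

Fix an integer $\sigma\ge2$. The procedure $\mathrm{Search}_j(W,w,y)$ returns a tree rooted at $w$ that contains the node $y$, or fails. Taking $y=w$ imposes no requirement. If $j=0$ or $w$ is a terminal, the procedure returns a cheapest path from $w$ to $y$, if one exists. Otherwise it follows Figure 3, where offers are scored by $j\,g-c$.

> For every list $(u_1,z_1),\dots,(u_l,z_l)$ with $0\le l\le2\sigma$ in which each relay $u$ occurs at most $b(u)$ times as a first entry:
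> 1. Start with $T=\{w\}$.
> 2. For $i=1,\dots,l$, require that $u_i$ is a relay of $T$ and $z_i\notin T$. Add the offer at $u_i$ computed by $\mathrm{Search}_{j-1}$ with required node $z_i$. Discard the list if this is impossible.
> 3. Run $\mathrm{Extend}(T,1)$, using $\mathrm{Search}_{j-1}$ with no requirement.
>
> Among the resulting trees that contain $y$, return one maximizing $(j+1)g(T)-c(T)$.

Fig. 3. The search for directed instances.

**Theorem 6.** *Let $h=\lfloor\log_\sigma q\rfloor+1$. Then $\mathrm{Search}_h(W,w,w)$ is an $(h+1,\,1,\,2h+1)$-search. It makes $n^{O(\sigma h)}$ recursive calls.*

### D. Symmetric Overlay

In a symmetric instance, one tree can serve many nearby roots. This lets us dispense with the enumeration in Figure 3.

A tree can be re-rooted at any of its relays by reversing one path. The cost is unchanged, and only the new root gains a child. Suppose that a path of relays leads from a tree $T$ to a disjoint tree $S$. It has a subpath from $T$ to $S$ with no inner node in either. To *join* $S$ to $T$, we add this subpath and re-root $S$ at its end.

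Put
$$h=\lceil\log_2q\rceil,\qquad \rho_j=\frac{2^j}{40h},\qquad \gamma_j=1-\frac{j}{2h}.$$
Distances and balls refer to the graph on the relays, with lengths $c$.

The *level-$j$ clusters* of $W$ are built by repeating the following steps until no relay remains:

1. In the remaining graph, choose a relay $z$ whose ball $Y$ of radius $\rho_j$ has the most nodes.
2. Record the ball $X$ of radius $2\rho_j$ around $z$ in that graph as a cluster with center $z$.
3. Delete $Y$.

Let $W_X$ be the subgraph of $W$ induced by $X$ and all terminals of $W$.

The procedure $\mathrm{Table}_j(W)$ returns a tree rooted at $w$ for every node $w$. The entry of a terminal is the terminal itself. At level 0, the entry of a relay $w$ is either $\{w\}$ or a cheapest path to a terminal, whichever has the larger $g-c$. For $j\ge1$ the procedure follows Figure 4, where scores are $j\,g-c$.

> For each level-$j$ cluster $X$ with center $z$, start with $T=\{z\}$.
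>
> *Phase 1.* Do the following four times, provided a relay remains in $W_X-T$. Compute $\mathrm{Table}_{j-1}(W_X-T)$ and take the entry of highest score among those of relays. Join it to $T$ along a shortest path in $X$ from $z$ to its root.
>
> *Phase 2.* Give each relay $v$ exactly $2b(v)$ slots. For stages $m=1,\dots,j$, perform $2^{m+2}$ steps each. A step computes $\mathrm{Table}_{j-m}(W_X-T)$ and, from it, the offers at all relays of $T$ with a free slot. If the best offer has positive score, add it and use a slot at its root. Otherwise the step adds nothing and has score 0.
>
> Call the result $T_X$. For each $w\in X$, obtain a candidate rooted at $w$ by joining $T_X$ to $\{w\}$ along a shortest path in $X$ from $w$ to $z$. If $w\in T_X$, just re-root.
>
> The entry of $w$ in $\mathrm{Table}_{j-1}(W)$ is also a candidate. For each $w$, return a candidate maximizing $(j+1)g-c$.

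Fig. 4. The search for symmetric instances.

**Theorem 7.** *On symmetric instances, $\mathrm{Table}_h$ gives a $(2h+2,\,80h,\,8h+1)$-search and runs in polynomial time.*

### E. Summary

Combine Theorem 5 with Theorem 7, or with Theorem 6 for $\sigma=2$ or $\sigma=\max\{2,\lceil\log_2^\eta q\rceil\}$. We may assume $\eta\le1$. In all three cases $a+d=O(\log q)$.

**Corollary 8.** *If a legal complete tree exists, an $O(\log q)$-legal complete tree can be found deterministically with cost at most*

*(a) $O(\log^3q)\,\mathrm{OPT}$ in polynomial time, if the instance is symmetric;*

*(b) $O(\log^2q)\,\mathrm{OPT}$ in time $n^{O(\log q)}$ times a polynomial;*

*(c) $O(\log^2q/\log\log q)\,\mathrm{OPT}$ in time $n^{O(\log^{1+\eta}q)}$ times a polynomial, for fixed $\eta>0$.*

The corollary allows arbitrary nonnegative arc costs, so parts (b) and (c) also improve both factors of [11] for degree-bounded directed Steiner tree.

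## VI. Lower Bounds

The degree factor cannot be improved by more than a constant. The following is the set cover bound noted in [11], restated for streaming.

**Proposition 9.** *Fix $\delta\in(0,1)$. Suppose an algorithm finds a $((1-\delta)\ln q)$-allowed tree for every single-session symmetric overlay of positive capacity. If it runs in polynomial time, then P = NP. If it runs in quasi-polynomial time, then NP has quasi-polynomial-time algorithms.*

The directed SPT problem also contains directed Steiner tree. To see this, subdivide each arc by a helper priced at the arc's cost, give the original nodes negligible prices, and make the degree bounds nonbinding. Two known results therefore apply to it:

- No quasi-polynomial-time algorithm has cost factor $o(\log^2q/\log\log q)$, assuming the Projection Game Conjecture and $\mathrm{NP}\not\subseteq\bigcap_{0<\epsilon<1}\mathrm{ZPTIME}(2^{n^\epsilon})$ [10].
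- A deterministic polynomial-time polylogarithmic approximation would imply FPT = W[1] [14].

These two statements concern the SPT routine. We do not claim them as lower bounds for capacity itself.

## VII. Conclusion

With helpers and degree bounds, a relaxation of order $\log q$ is needed to find any multicast tree efficiently. We have shown that the same order suffices to come within a polylogarithmic factor of capacity, in polynomial time on symmetric overlays and in quasi-polynomial time on directed ones. It remains open whether the polynomial-time rate factor can be lowered from $O(\log^3q)$ to $O(\log^2q)$ with the same degree factor.

## Appendix

### A. Correctness and complexity proof: Outer loop

*Proof of Theorems 1 and 2.* Theorem 1 is the case $K=1$, $r^1=1$ of Theorem 2. We may assume $\lambda^*>0$. In each case, Lemma 3 and Corollary 8 give an $(\alpha_0,O(\log q))$-SPT routine with $\alpha_0$ of the stated order.

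Let $D=\sum_vC(v)p(v)$, which is initially $N$. Pricing an optimal multi-tree gives
$$\lambda^*\sum_kr^k\min_{t\in\mathcal T^k}Q(t,p)\le D.$$
An iteration therefore increases $D$ by $y\sum_kr^kQ(t^k,p)\le y\alpha_0D/\lambda^*$. If $\Lambda$ is the sum of $y$ over all iterations, then at the end $D\le Ne^{\alpha_0\Lambda/\lambda^*}$.

Since $1+x\ge2^x$ on $[0,1]$, we have $C(v)p(v)\ge2^{f(v)}$. Let $f=\max_vf(v)$ at termination. Then
$$f\ln2\le\ln N+\alpha_0\Lambda/\lambda^*,\qquad \ln N\le\tfrac12f\ln2.$$
It follows that $\Lambda/f\ge\lambda^*/(3\alpha_0)$. Before the final division, node $v$ has load $f(v)C(v)$ and session $k$ has rate $\Lambda r^k$. The output is thus feasible and has the required rates.

Each iteration raises some $f(v)$ by 1, so there are $O(N\log N)$ iterations. The update factors do not involve the prices, so all numbers have polynomial length. ∎

### B. Proof of the reduction to relays and terminals

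*Proof of Lemma 3.* Every node $v$ of the session with $M(v)\ge1$ becomes a relay, with $b(v)=M(v)+1\le2M(v)$. Every receiver $r$ gets a new terminal $r'$. For each overlay arc $(u,v)$ with $u$ a relay, we create

- an arc $(u,v)$ of cost $p(u)+p(v)$, if $v$ is a relay;
- an arc $(u,v')$ of cost $p(u)$, if $v$ is a receiver.

Each receiver $r$ that is a relay also gets an arc $(r,r')$ of cost 0. A symmetric overlay gives a symmetric instance.

Take $t\in\mathcal T$ and repeatedly remove helper leaves. Replace each leaf by its terminal, and give each internal receiver its terminal as an extra child. The result is legal and complete. Its cost is at most $Q(t,p)$ plus the sum of the prices of the internal nodes, and hence at most $2Q(t,p)$.

Conversely, take a $d$-legal complete tree, identify each $r'$ with $r$, and drop loops. In the resulting subgraph of $G$ the source reaches all receivers, so the subgraph contains a tree of the session. Node $v$ has at most $2dM(v)$ children in that tree. Each of its arcs $(u,v)$ comes from a distinct arc of cost at least $p(u)$. ∎

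### C. Proof of the reduction to a search

*Proof of Lemma 4.* Fix a relay $v$. At most $b(v)$ of the given branches are rooted at $v$. If $v$ has a free slot at the end, it has no offer of positive score, so these branches have value at most 0.

Otherwise $\beta b(v)$ offers were added at $v$. At each of those moments the current tree contained $v$ and was contained in $T'$. Every given branch at $v$ was therefore an eligible branch for the current tree. So each added offer has a score that is positive and at least the value of every given branch at $v$.

In both cases the inequality holds for the offers and branches rooted at $v$. Summing over $v$ proves the lemma. ∎

*Proof of Theorem 5.* We first strengthen the search. For a relay $w$, let $T=\mathrm{Extend}(\{w\},a)$. A node $v$ joins $T$ with at most $d\,b(v)$ children and gains at most $a\,b(v)$ more, so $T$ is $(d+a)$-legal.

Let $F$ be a legal tree rooted at $w$, and cut it at the nodes of $T$. There is no top piece. The pieces contain at least $g(F)-g(T)$ terminals and cost at most $c(F)$. Lemma 4 gives
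$$a\,g(T)-c(T)\ge a\big(g(F)-g(T)-\mu c(F)\big),$$
that is,
$$2g(T)-c(T)/a\ \ge\ g(F)-\mu c(F).\tag{2}$$
For a terminal $w$, the tree $\{w\}$ satisfies (2) as well.

Suppose now that we know $\Gamma>0$ with $\mathrm{OPT}\le\Gamma$. Start with $T=\{s\}$ and proceed in rounds. If $u>0$ terminals are missing, scale the costs by $\theta=u/(2\mu\Gamma)$ and run $\mathrm{Extend}(T,1)$ with the search (2).

Say the round adds $x$ terminals at an unscaled cost $e$. Cut an optimal tree at the nodes of the new tree. Its pieces contain $u-x$ terminals and have scaled cost at most $u/(2\mu)$. By Lemma 4,
$$2x-\theta e/a\ \ge\ (u-x)-u/2.$$
Hence
$$x\ge u/6,\qquad e\le 3ax/\theta=6a\mu\Gamma\,x/u.$$
There are thus at most $1+6\ln q$ rounds. The sum of $x/u$ over the rounds is at most $\sum_{i=1}^q1/i\le1+\ln q$, so the total cost is at most $6a\mu(1+\ln q)\Gamma$.

A relay $v$ joins $T$ with at most $(d+a)b(v)$ children. It is deleted from the graph in all later searches, so from then on it gains children only through its $b(v)$ slots per round. This proves the degree bound.

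It remains to choose $\Gamma$. We try every positive arc cost multiplied by $2^i$, for $0\le i\le\lceil\log_2n\rceil$. If $\mathrm{OPT}>0$, one of these lies in $[\mathrm{OPT},2\,\mathrm{OPT}]$. For the case $\mathrm{OPT}=0$, we also run the algorithm with $\Gamma=1$ on the zero-cost arcs alone. A run is abandoned if some round has $x<u/6$. Every completed run satisfies the degree bound, and we return the cheapest result. ∎

### D. Proof of SPT for directed overlays

*Proof of Theorem 6.* Every tree returned by $\mathrm{Search}_j$ is $(2j+1)$-legal. This is clear for $j=0$. For $j\ge1$, a relay $v$ joins with at most $(2j-1)b(v)$ children and gains at most $b(v)$ in each of steps 2 and 3.

We prove the following by induction on $j$.

*Claim.* Let $F$ be a legal tree rooted at $w$ that contains $y$ and has fewer than $\sigma^j$ terminals other than $y$. Then $\mathrm{Search}_j(W,w,y)$ returns a tree $T$ with
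$$(j+1)g(T)-c(T)\ge g(F)-c(F).$$

If $j=0$ or $w$ is a terminal, a cheapest path from $w$ to $y$ has the same terminals as $F$ and costs no more. So assume that $j\ge1$ and $w$ is a relay.

*Marking.* While the remaining part of $F$ has at least $\sigma^{j-1}$ terminals other than $y$, mark a deepest node whose remaining subtree has that many, and remove that subtree. This marks fewer than $\sigma$ nodes. Mark $w$ and $y$ too, and close the marked set under lowest common ancestors in $F$. The resulting set $Z$ has $|Z\setminus\{w\}|\le2\sigma$ and two further properties:

1. Every component of $F-Z$ has fewer than $\sigma^{j-1}$ terminals, because deepest nodes were chosen.
2. For each component of $F-Z$, at most one marked node has its parent in that component. Two such nodes would have an unmarked lowest common ancestor.

*Choosing a list.* We build a list while running step 2 on it. Process the nodes $z\in Z\setminus\{w\}$ with ancestors first, skipping any that is already in $T$. Cut $F$ at $(V(T)\cup Z)\setminus\{z\}$. Let $F_z$ be the piece containing $z$, with the proper descendants of $z$ removed.

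The root $u$ of $F_z$ is a node of $T$ or a marked ancestor of $z$. Marked ancestors have already been processed, so $u\in T$ in either case. Thus $F_z$ is a $T$-branch. Its nodes other than $u$ and $z$ lie in one component of $F-Z$. We append $(u,z)$ to the list. By property 1 and induction, the added offer contains $z$ and has score at least $g(F_z)-c(F_z)$.

The branches $F_z$ are arc-disjoint. Indeed, an arc shared by $F_z$ and $F_{z'}$ would have an unmarked head. The parents of $z$ and $z'$ would then both lie in the component of that head, contrary to property 2. Since $F$ is legal, each $u$ occurs at most $b(u)$ times as a first entry. The algorithm therefore tries this list.

*The remaining pieces.* Let $T'$ be the tree after step 3. It contains $Z$, and in particular $y$. Cut $F$ at $V(T')$. This set contains $z$ and the set used to define $F_z$, so each piece either lies inside $F_z$ or shares no arc with it.

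The pieces that lie in no $F_z$ are eligible by property 1 and induction. By Lemma 4, the score added in step 3 is at least their total value. These pieces and the branches $F_z$ are arc-disjoint, and together they contain every terminal of $F$ outside $T'$. Adding the scores of steps 2 and 3 gives
$$j\,g(T')-c(T')\ \ge\ g(F)-g(T')-c(F),$$
which proves the claim.

Since $\sigma^h>q$, the claim for $j=h$ gives (1). Each call makes $n^{O(\sigma)}$ calls at the next level, and the depth is $h$. ∎

### E. Proof of SPT for symmetric overlays

*Proof of Theorem 7.* We treat the degrees, the scores and the running time in turn.

**Degrees.** The entries of $\mathrm{Table}_j$ are $(8j+1)$-legal. This is clear for $j=0$. For $j\ge1$, a relay $v$ first appears as a center, on a joining path, or in an entry of a lower level. It then has at most $(8j-7)b(v)$ children. It gains at most one child when that entry is re-rooted, four as the start of a joining path, $2b(v)$ through its slots, and one in the final re-rooting. The total gain is at most $8b(v)$.

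**Scores.** We prove the following by induction on $j\le h$.

*Claim.* Let $T$ be the entry of $w$ in $\mathrm{Table}_j(W)$, and let $F$ be a legal tree rooted at $w$ with $g(F)\le2^j$. Then
$$(j+1)g(T)-c(T)\ \ge\ \gamma_j\,g(F)-40h\,c(F).\tag{3}$$

Taking $F=\{w\}$ shows that the claim includes nonnegativity of the left side. The claim is immediate for $j=0$ and for terminals $w$. Let $j\ge1$ and let $w$ be a relay. If $g(F)\le2^{j-1}$ or the right side of (3) is at most 0, the candidate from level $j-1$ suffices. So assume
$$2^{j-1}<g(F)\le2^j,\qquad c(F)<\rho_j.$$

Consider the first deleted ball $Y$ that meets $F$. All relays of $F$ are present when $Y$ is chosen, and any two of them are within distance $\rho_j$. Hence $F$ lies in $W_X$ for the corresponding cluster $X$.

We follow the construction of $T_X$, using the score $j\,g-c$ and the value $\gamma_{j-1}g-40h\,c$. By induction, an entry of level $i<j$ has nonnegative score. That score is also at least the value of every legal tree in the same graph with the same root and at most $2^i$ terminals. We will *settle* arc-disjoint parts of $F$ and bound their total value by the total score of the entries and offers added to $T$.

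*Phase 1.* At the end of this phase, cut $F$ at $V(T)$. Settle the top piece, if there is one. Also settle any piece with more than $2^{j-1}$ terminals. There is at most one such large piece. If it is a branch, discard its root and first arc, which does not lower its value. Since it has at least two terminals, it is still rooted at a relay.

We split the large piece further. Let $x$ be a deepest node in it whose subtree has more than $2^{j-1}$ terminals. Then $x$ is a relay. Divide the piece into the branches rooted at $x$ and the part above $x$. Each part contains $x$ and has at most $2^{j-1}$ terminals. Merge two parts as long as their union has at most $2^{j-1}$ terminals. At most three parts remain, because four would contain more than $2^j$ terminals.

The value settled so far is therefore at most the total value of four or fewer legal trees. Each is rooted at a relay, has at most $2^{j-1}$ terminals, and lies in $W_X-T$ throughout the phase. Each of the four chosen entries has a nonnegative score that is at least the value of any of these trees. The scores of Phase 1 thus cover the settled value. If the phase runs out of relays, there are no such trees.

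*Phase 2.* The unsettled pieces are now branches with at most $2^{j-1}$ terminals each. For $m=1,\dots,j$, choose a step of stage $m$ with the smallest score, and call this score $\pi_m\ge0$. Just before that step, cut the unsettled pieces at the current $V(T)$, and settle the resulting pieces that have more than $2^{j-m-1}$ terminals.

By induction on $m$, these pieces have at most $2^{j-m}$ terminals. There are fewer than $2^{m+1}$ of them. We distinguish two kinds.

- *The root has a free slot when the piece is settled.* The piece is eligible at that step, so its value is at most $\pi_m$. The pieces of this kind from stage $m$ have total value at most $2^{m+1}\pi_m$. This is at most half the total score of the $2^{m+2}$ steps of the stage.
- *The root $v$ has no free slot.* Then $2b(v)$ offers were added at $v$ earlier, in stages up to $m$. The piece was eligible at each of those steps, so each of these offers has score at least its value. Over all stages, at most $b(v)$ settled pieces are rooted at $v$, since they are arc-disjoint parts of $F$. Those of this kind therefore have total value at most half the score added at $v$.

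The two kinds together have value at most the total score of Phase 2.

*Adding up.* After stage $j$, no unsettled piece has a terminal. Every terminal of $F$ outside $T_X$ therefore lies in a settled part. Since $0\le\gamma_{j-1}\le1$, the total settled value is at least
$$\gamma_{j-1}g(F)-g(T_X)-40h\,c(F).$$

Let $T'$ be the candidate for $w$ obtained from $T_X$. It consists of the chosen entries and offers and at most five joining paths. Shortest paths from the center stay inside the ball $X$, so each joining path costs at most $2\rho_j$. Hence
$$(j+1)g(T')-c(T')\ \ge\ \gamma_{j-1}g(F)-40h\,c(F)-10\rho_j.$$
Finally, $10\rho_j=2^{j-1}/(2h)<g(F)/(2h)$, which gives (3).

For $j=h$ we have $2^h\ge q$ and $\gamma_h=1/2$. Doubling (3) and using $c(T)\ge0$ gives (1) with $a=2h+2$ and $\mu=80h$.

**Running time.** Let $\nu(W)$ be the number of relays of $W$, and let $B_j(W)$ be the largest size of a ball of radius $\rho_j$ in $W$. Define
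$$\Phi_j(W)=\nu(W)\,B_{j+1}(W)\le n^2.$$
This quantity does not increase when nodes are deleted or $j$ is lowered.

Consider a level-$j$ cluster $X$ with deleted ball $Y$. Since $2\rho_j=\rho_{j+1}$, we have $|X|\le B_{j+1}(W)$. Since $Y$ was a largest ball in a graph containing $X$, we have $B_j(W_X)\le|Y|$. The sets $Y$ partition the relays, so
$$\sum_X\Phi_{j-1}(W_X)\ \le\ B_{j+1}(W)\sum_Y|Y|\ =\ \Phi_j(W).\tag{4}$$

Count the calls on graphs with at least one relay, including the initial call. We claim that $\mathrm{Table}_j(W)$ generates at most $16^j\Phi_j(W)$ of them. This holds for $j=0$. For $j\ge1$, induction and (4) bound the count by
$$1+\Phi_j(W)\Big(16^{j-1}+4\cdot16^{j-1}+\sum_{m\ge1}2^{m+2}16^{j-m}\Big)\le16^j\Phi_j(W)\Big(\frac1{16}+\frac5{16}+\frac47\Big)<16^j\Phi_j(W).$$
There are thus $O(q^4n^2)$ such calls. Each does polynomial work apart from its recursive calls, and calls on graphs without relays are trivial. ∎

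### F. Proof of the lower bound

*Proof of Proposition 9.* Take a set cover instance with $q\ge4$ elements. Create a source, a helper for each set and a receiver for each element. Make the source a neighbor of all helpers, and each helper a neighbor of its elements. All uplink capacities are 1. The degree bounds are $0$ at receivers, $q$ at helpers and $L$ at the source.

The capacity is positive exactly when some cover has at most $L$ sets. In a $\Delta$-allowed tree the receivers are leaves, so the children of the source form a cover with at most $\Delta L$ sets. Running the algorithm for every $L$ therefore approximates set cover within $(1-\delta)\ln q$. This is NP-hard for every fixed $\delta>0$ [7]. ∎
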